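# A short proof of the mean-field bound on the number of switching-steps for bipartite networks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

**Motivation:** The switching-algorithm randomizes a 0–1 table without changing its row and column sums. For a table with $L$ ones and density $d$, Gobbi *et al.* (2014) showed, in the mean-field approximation, that the mean overlap with the initial table is within one entry of its limit after $N=\frac{L}{2(1-d)}\ln((1-d)L)$ steps. They also showed that two independent runs are, on average, no closer to each other than to the initial table. Their proof uses three lemmas and seven propositions.

**Results:** In the same approximation, we obtain both statements from one identity, proved in a few lines by following a single cell of the table. An example shows that the approximation cannot be dropped for arbitrary networks. When the product of the largest row sum and the largest column sum is $o(\sqrt L)$, we also prove that $N$ is the asymptotically sharp convergence time of the mean overlap for the exact algorithm.

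## 1 INTRODUCTION

Tests for mutual exclusivity of cancer mutations compare an observed sample-by-gene table with random tables that have the same margins (Ciriello *et al.*, 2012). These are usually generated by reading the table as a bipartite network and repeatedly exchanging the endpoints of two edges. The cost of a test then depends on how many such *switching-steps* are needed.

Milo *et al.* (2003) recommended 100 steps per edge on the basis of experiments. Gobbi *et al.* (2014) replaced this rule with an analytical bound, and Iorio *et al.* (2016) carried the method over to directed signed networks. The bound is a theorem about a mean-field equation for the number of edges shared by the initial and the rewired network. Its proof computes the probabilities of the five possible changes of this number in one step, and solves the resulting recursion. A second recursion is then derived and solved for the overlap of two rewired networks. We know of no other proof of this theorem.

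Convergence of the whole distribution is a separate question. Tikhomirov and Youssef (2022) found the order of the mixing time for regular bipartite graphs of fixed degree. Fu *et al.* (2026) proved polynomial mixing for all bipartite degree sequences, and Robertson (2026) obtained near-linear bounds for simple graphs of bounded degree. These results do not give the explicit constant of Gobbi *et al.*, and we do not use them.

Our proof draws on two earlier ideas. Ray *et al.* (2012a, b) modelled the presence of a single edge as a two-state chain. Neglecting rejected steps, they found that $(L/2)\ln(1/\varepsilon)$ steps bring each edge within $\varepsilon$ of equilibrium (Ray *et al.*, 2012b). Their bound has no density correction and does not address pairs of rewired networks. The second idea is the classical fact that centred occupation numbers are eigenfunctions of the Bernoulli–Laplace urn (Diaconis and Shahshahani, 1987; Nestoridi and White, 2019).

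Here we observe that, in the mean-field model, every cell relaxes to the same value at the same rate. Since overlap is bilinear, one sum then gives the overlap of any two independent runs, of any lengths. Neither the five cases nor the second recursion is needed. The complete proof is in Section 3.1, and Section 3.2 matches it with the published formulas. Section 3.3, which the proof does not use, concerns the exact algorithm.

## 2 METHODS

Let $G$ be a bipartite network with node classes $V_r,V_c$, edge set $E$ and incidence matrix $B$. Put $L=|E|$, $t=|V_r||V_c|$ and $d=L/t$. We assume $2\le L\le t-2$, since otherwise no switch is possible. For $0<\varepsilon\le1$, the bound under study is

$$
N_\varepsilon=\frac{L}{2(1-d)}\ln\frac{(1-d)L}{\varepsilon},\qquad N=N_1. \tag{1}
$$

A step of the *exact algorithm* draws two edges $(a,b)$ and $(a',b')$ independently and uniformly. If $(a,b')$ and $(a',b)$ are both absent, they replace the drawn edges, and the step *succeeds*. Otherwise nothing changes.

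The *mean-field approximation* ignores how the ones are arranged in rows and columns. It treats the two target cells as random cells, each empty with probability $1-d$. We state it as follows.

> **(MF)** Given the past, a step succeeds with probability $(1-d)^2$, in which case two ones become zeros and two zeros become ones. Otherwise nothing changes. All current ones are equally likely to be removed, and all current zeros are equally likely to be filled.

An example is the urn process that, with probability $(1-d)^2$, exchanges a uniform pair of ones with a uniform pair of zeros. It preserves $L$ but not the individual degrees.

Let $B^{(k)}$ and $C^{(k)}$ be the matrices after $k$ steps of two independent runs started at $B$. Two 0–1 matrices share $\langle A,A'\rangle=\sum_{i,j}A_{ij}A'_{ij}$ edges. The two mean overlaps of interest are

$$
x^{(k)}=\mathbb E\langle B^{(k)},B\rangle,\qquad r^{(k)}=\mathbb E\langle B^{(k)},C^{(k)}\rangle .
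$$

Following Gobbi *et al.*, similarity is measured by the Jaccard index $s(x)=x/(2L-x)$, evaluated at these means. Their criterion for a rewired network has two conditions:

1. $s(x^{(k)})$ has reached its plateau;
2. $s(x^{(k)})$ is close to the similarity $s(r^{(k)})$ of two rewired networks.

## 3 RESULTS

### 3.1 A single-cell proof of the bound

Put

$$
\lambda=\frac{2(1-d)}{L},\qquad m=1-\lambda,\qquad \bar x=dL=\frac{L^2}{t}.
$$

From $2\le L\le t-2$ we have $0<m<1$ and $(1-d)L\ge1$.

**Theorem 1** (Gobbi *et al.*, 2014). *Assume (MF), and let $0<\varepsilon\le1$. For every $k\ge0$:*

(i) $x^{(k)}=\bar x+(1-d)L\,m^k$.

(ii) $|x^{(k)}-\bar x|<\varepsilon$ *if and only if* $k>K_\varepsilon:=\log_m\frac{\varepsilon}{(1-d)L}$. *Moreover,* $(1-\lambda)N_\varepsilon\le K_\varepsilon\le N_\varepsilon$.

(iii) $\bar x\le r^{(k)}\le x^{(k)}$. *In fact,* $r^{(k)}=x^{(2k)}$.

*Proof.* In one step, a given one is removed with probability $2(1-d)^2/L=\lambda(1-d)$, and a given zero is filled with probability $2(1-d)^2/(t-L)=\lambda d$. So a cell with current value $z\in\{0,1\}$ has expected next value $d+m(z-d)$. By induction,

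$$
\mathbb E\,B^{(k)}_{ij}=d+m^k(B_{ij}-d).
$$

The numbers $B_{ij}-d$ sum to $0$, and their squares sum to $(1-d)L$. Since the two runs are independent,

$$
\mathbb E\langle B^{(k)},C^{(l)}\rangle
=\sum_{i,j}\bigl[d+m^k(B_{ij}-d)\bigr]\bigl[d+m^l(B_{ij}-d)\bigr]
=\bar x+(1-d)L\,m^{k+l}. \tag{2}
$$

Taking $l=0$ gives (i), and taking $l=k$ gives (iii). Part (ii) follows from (i) by taking logarithms and using $\lambda\le-\ln(1-\lambda)\le\lambda/(1-\lambda)$. ∎

The function $s$ increases on $[0,L]$ with slope at most $2/L$. Hence, for every $k\ge N_\varepsilon$,

$$
\frac{d}{2-d}\le s(r^{(k)})\le s(x^{(k)})\le\frac{d}{2-d}+\frac{2\varepsilon}{L}.
$$

Conditions 1 and 2 therefore both hold to within $2\varepsilon/L$.

### 3.2 Comparison with the published formulas

We compare Theorem 1 with Section 3.2 of Gobbi *et al.* (2014), which states their results and outlines the proofs. Their Supplementary Material was not consulted. The wording of (MF) is ours, and the first item below confirms that it gives exactly their mean-field equation.

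*The mean-field equation (their Lemma 1).* Part (i) is equivalent to $x^{(0)}=L$ and $x^{(k+1)}=mx^{(k)}+q$, with

$$
m=\frac{tL-2t+2L}{Lt},\qquad q=\lambda\bar x=\frac{2tL-2L^2}{t^2}.
$$

These are the constants of their Equation (6), and the unique fixed point is $L^2/t$.

*The convergence time (their Lemma 2).* The equivalence in (ii) is their Equation (7). They pass from $K_1$ to $N$ by an asymptotic equivalence. Part (ii) shows that this replacement errs on the safe side, by at most a fraction $\lambda<2/L$ of $N$.

*The pairwise similarity (their Lemma 3).* The two constants of their Equation (8) simplify to $1-2\lambda$ and $2\lambda\bar x$. Their pairwise sequence is therefore

$$
\tilde r^{(k)}=\bar x+(1-d)L\,(1-2\lambda)^k .
$$

This is $r^{(k)}$ with the term $\lambda^2$ dropped from $m^2=1-2\lambda+\lambda^2$. The inequality holds in this form too: for $L\ge3$ we have $\lambda\le2/3$, so $|1-2\lambda|\le m$ and $\tilde r^{(k)}\le x^{(k)}$. For $L=2$ the same argument works when $d\ge1/3$. In the remaining case the truncated inequality is false at $k=2$, while (iii) still holds.

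### 3.3 Validity of the bound for the exact algorithm

In this section $x^{(k)}$ refers to the exact algorithm, and (MF) is not assumed. The transition matrix is symmetric with positive diagonal. Any two 0–1 matrices with equal margins are connected by switches (Ryser, 1957). Hence $x^{(k)}$ converges to $x^{(\infty)}$, the mean overlap of $G$ with a uniform network with the same degrees.

We first show that Theorem 1 does not hold for the exact algorithm on all networks, even with $x^{(\infty)}$ in place of $\bar x$.

**Example.** Fix $p\ge3$ and let $n\to\infty$. Let $B$ have $n$ columns, one row full of ones, and $p$ further rows, the $i$-th of which has a single one, in column $i$. Then $L=n+p$ and $\bar x\sim L/(p+1)$. The matrices with these margins correspond to the $p!$ permutations of the further rows, so $x^{(\infty)}=L-p+1$.

No edge of the full row can be switched, so a step succeeds with probability $p(p-1)/L^2$. After $\lceil N\rceil=O(L\ln L)$ steps the network is still $G$ with probability tending to one. The overlap always lies in $[L-p,L]$, so $x^{(\lceil N\rceil)}-x^{(\infty)}\to p-1$, which can be arbitrarily large.

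When all degrees are small, the single-cell argument does carry over. Let $D$ be the largest degree in $V_r$ times the largest degree in $V_c$, and put

$$
x^*=\frac1L\sum_{(i,j)\in E}\deg(i)\deg(j)\le D .
$$

If the degrees are constant within each class, then $x^*=\bar x$.

**Theorem 2.** *For the exact algorithm, if $L\ge4D$, then for every $k\ge0$,*

$$
\Bigl|x^{(k)}-x^*-(L-x^*)\bigl(1-\tfrac2L\bigr)^k\Bigr|\le6D\bigl(1-\tfrac1L\bigr)^k+\frac{10D^2}{L}. \tag{3}
$$

*Consequently, along any sequence of networks with $D=o(\sqrt L)$, and for every fixed real $c$,*

$$
x^{(\lceil N+cL/2\rceil)}-x^{(\infty)}\to\exp(-c)
\qquad\text{and}\qquad
\sup_{k\ge N}\,|x^{(k)}-x^{(\infty)}|\to1 .
$$

*Proof.* Write $\rho=1-2/L$ and $\gamma=1-1/L$. For a cell $(i,j)$, let $\kappa=\deg(i)\deg(j)$, and let $W$ be the number of three-edge paths from $i$ to $j$ in the current network. Then $W\le\kappa\le D$. Each pair of distinct edges is drawn with probability $2/L^2$, which gives two facts.

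(a) If $(i,j)$ is present, it can be switched with an edge $(a,b)$ unless $a$ is adjacent to $j$ or $b$ is adjacent to $i$. The number $h$ of excluded edges is at most $2D$. So $(i,j)$ is removed with probability $2(L-h)/L^2\ge1/L$.

(b) If $(i,j)$ is absent, it is created exactly by the pairs of edges $(i,b),(a,j)$ with $(a,b)$ absent. This has probability $2(\kappa-W)/L^2\le2D/L^2$.

Now fix $(i,j)\in E$. Let $u_k$ be the probability that it is present after $k$ steps, and let $w_k$ be the mean of $W$ at that time. By (a) and (b), $u_{k+1}\le\gamma u_k+2D/L^2$, so

$$
u_k\le\gamma^k+2D/L .
$$

By (a), an existing path $(i,b),(a,b),(a,j)$ survives a step with probability at most $\gamma$. A newly formed path contains exactly one new edge. Indeed, the two edges created by a step are disjoint, so they could only be $(i,b)$ and $(a,j)$, and the step creating these removes $(a,b)$.

For each of the three positions of the new edge, there are at most $D$ choices of the two old edges, and these determine the new one. By (b), $w_{k+1}\le\gamma w_k+6D^2/L^2$, so

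$$
w_k\le D\gamma^k+6D^2/L .
$$

The exact probabilities in (a) and (b) give

$$
u_{k+1}-\frac\kappa L=\rho\Bigl(u_k-\frac\kappa L\Bigr)+\eta_k,
$$

where $\eta_k$ is the mean of a variable equal to $2(h-\kappa)/L^2$ when $(i,j)$ is present and to $-2W/L^2$ when it is absent. Since $|h-\kappa|\le2D$,

$$
|\eta_k|\le\frac{4Du_k+2w_k}{L^2}\le\frac{6D\gamma^k}{L^2}+\frac{20D^2}{L^3}.
$$

We iterate from $u_0=1$, using $\sum_{l<k}\rho^{k-1-l}\gamma^l\le L\gamma^k$ and $\sum_{l<k}\rho^l\le L/2$, and obtain

$$
\Bigl|u_k-\frac\kappa L-\Bigl(1-\frac\kappa L\Bigr)\rho^k\Bigr|\le\frac{6D\gamma^k}{L}+\frac{10D^2}{L^2}.
$$

Summing over the $L$ edges of $G$ proves (3).

Suppose now that $D=o(\sqrt L)$. Letting $k\to\infty$ in (3) gives $x^{(\infty)}=x^*+o(1)$. In each node class, $L$ is at most the number of nodes times the largest degree. Thus $L^2\le tD$, that is, $d\le D/L$, and so $N=\frac L2(\ln L+o(1))$.

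At $k=\lceil N+cL/2\rceil$ we then have $(L-x^*)\rho^k\to\exp(-c)$ and $D\gamma^k=O(D/\sqrt L)\to0$. This proves the first limit. The second follows from the case $c=0$, because $\rho^k$ and $\gamma^k$ decrease with $k$. ∎

## 4 CONCLUSIONS

The mean-field equation, its fixed point, the bound $N$ and the comparison between rewired networks all follow from Equation (2). The only inputs are the probabilities that one cell is emptied or filled. Equation (2) also explains the comparison: in the mean-field model, two runs of length $k$ overlap on average as much as the two ends of one run of length $2k$.

For the exact algorithm, $N$ is the sharp convergence time of the mean overlap when $D=o(\sqrt L)$, and it can be too small for networks with a dominant hub. Both theorems concern mean overlap. Neither asserts that the rewired network is close to uniform in total variation.
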